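# Do Neural Networks Need Twice the Bits to Compress Many Circles in the Worst Case?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic compressors that apply a continuous analysis transform and round the result, as neural compressors do. The input consists of $n$ points of the unit circle. We require mean squared error at most $D$ per circle for every input, however rounding ties are broken. With one latent per circle, fixed-rate coding of each latent, and $n\ge 2/D$, the least rate lies between $\log(1/D)$ and $\log(1/D)+7$ bits per circle. As $D\to0$, this is twice the rate needed without continuity. An arbitrary entropy model lowers the worst-case rate by only $O(\log\log(1/D))$. No bound on the size or steepness of the transform is assumed. The converse rests on a Kraft inequality for the numbers of quantization levels, which also determines exactly how extra latents trade against bits under a coarse peak-error guarantee.

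## I. Introduction

Lossy compressors built from artificial neural networks (ANNs) map the source to a latent vector, round that vector, and encode the resulting integers [1]. Their success is often attributed to an ability to find low-dimensional manifolds, and on at least one manifold source they match the entropy-distortion function [2]. Bhadane, Wagner and Ballé [3] found that they fall short on the circle. An optimal analysis transform with one latent has a jump, and training does not make its continuous approximation steep enough. A second latent removes the difficulty. Those authors also noted that natural images contain local features with circular topology, such as orientation and phase [4].

An image contains many such features, so we consider $n$ circles compressed together. Joint processing might be expected to make the obstruction negligible, because the $n$-torus embeds in $\mathbb R^{n+1}$. Adding one latent, or discarding one circle, removes the need for any jump. We show that doing without jumps is nevertheless expensive in bits.

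Our criterion is mean squared error for the worst input, or equivalently for every source distribution on the manifold. For the uniform distribution, a jump can be replaced by a steep segment of arbitrarily small probability. The worst case isolates the loss that no steepness or training can remove.

Suppose that $k$ latents take $Q_1,\dots,Q_k$ values and that the distortion per circle is at most $D$, however ties are rounded. We prove that
$$\sum_{i=1}^k\Big(1-\frac1{Q_i}\Big)\ \ge\ n(1-D). \tag{1}$$
With $k=n$ and $R$ bits per circle, this gives $D\ge2^{-R}$. Thus distortion falls by 3 dB per bit instead of the usual 6 dB. For large $n$ we give a code that attains this slope, and we show that no entropy model improves it in the worst case. Smoothly embedded Klein bottles suffer at least the same doubling, while spheres of dimension four or more do not.

## II. Preliminaries

Logarithms are to base 2. Let $\mathcal M$ be a compact connected subset of a Hilbert space $\mathcal H$. An input is a tuple $x=(x_1,\dots,x_n)\in\mathcal M^n$ of *features*, and $\|x\|^2=\sum_j\|x_j\|^2$. We call $v\in\mathbb Z^k$ a *rounding* of $y\in\mathbb R^k$ if $|v-y|_\infty\le1/2$.

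**Definition 1.** A *transform code* with $k$ latents consists of a continuous map $g_a:\mathcal M^n\to\mathbb R^k$ and an arbitrary map $g_s:\mathbb Z^k\to\mathcal H^n$. Its *distortion* and *peak distortion* are
$$\max_{x,v}\ \frac1n\|x-g_s(v)\|^2\qquad\text{and}\qquad\max_{x,v,j}\ \|x_j-g_s(v)_j\|^2,$$
where $v$ ranges over the roundings of $g_a(x)$. Its *codebook* $\mathcal C$ is the set of all these roundings, and $Q_i$ is the number of values of $v_i$ on $\mathcal C$. Its *rate* and *joint rate* are
$$R=\frac1n\sum_{i=1}^k\log Q_i,\qquad R_{\rm joint}=\frac1n\log|\mathcal C|\ \le R.$$

The rate $R$ is the cost of describing each latent at a fixed rate, as in finite scalar quantization [5]. Every entropy model, factorized or not, spends at least $nR_{\rm joint}$ bits on some codeword.

We allow ties to be broken either way, and the proofs use this. Any guarantee that survives arbitrarily small perturbations of the latents must allow the same.

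**Definition 2.** The set $\mathcal M$ is *$(d,\rho)$-circular*, with $\rho>0$, if there is a continuous map $\iota:\mathbb R^d\to\mathcal M$ such that $\|\iota(\xi)-\iota(\xi')\|\ge2\rho$ whenever $|\xi-\xi'|_\infty=1$.

The unit circle is $(1,1)$-circular, with $\iota(\xi)=(\cos\pi\xi,\sin\pi\xi)$.

Fix a transform code for a $(d,\rho)$-circular set. Say that $x$ and $x'$ *disagree* in feature $j$ if $\|x_j-x_j'\|\ge2\rho$. Let $s$ be the largest number of disagreements between two inputs whose latents have a common rounding. If the distortion is at most $D$, such inputs satisfy $\|x-x'\|^2\le4nD$, so
$$s\le nD/\rho^2. \tag{2}$$
If the peak distortion is less than $\rho^2$, then $s=0$.

**Lemma 3.** There is a continuous $F:\mathcal M^n\to\mathbb R^k$ with the following properties.

(a) Every $v\in\mathbb Z^k$ with $|v-F(x)|_\infty<1$ belongs to $\mathcal C$, and $F_i$ takes values in an interval of length $Q_i-1$.

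(b) If $|F(x)-F(x')|_\infty<1$, then $x$ and $x'$ disagree in at most $s$ features.

*Proof.* Call $v$ a $\delta$-rounding of $y$ if $|v-y|_\infty\le1/2+\delta$. For small enough $\delta\in(0,1/2)$, every $\delta$-rounding of every $g_a(x)$ belongs to $\mathcal C$, and inputs with a common $\delta$-rounding disagree in at most $s$ features. Otherwise, let $\delta\to0$ and pass to a subsequence on which $v$ and the disagreeing features are fixed and the inputs converge. The limit contradicts the definition of $\mathcal C$ or of $s$.

Let $\phi:\mathbb R\to\mathbb R$ equal each integer $a$ on $[a-\frac12+\delta,\,a+\frac12-\delta]$, and interpolate linearly in between. Put $F_i=\phi\circ(g_a)_i$. Any $v\in\mathbb Z^k$ with $|v-F(x)|_\infty<1$ is a $\delta$-rounding of $g_a(x)$, so it belongs to $\mathcal C$. This applies to the floor and ceiling of $F(x)$. Since $\mathcal M$ is connected, the $Q_i$ values of $v_i$ are consecutive, and (a) follows.

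For (b), a rounding of $(F(x)+F(x'))/2$ is at distance less than 1 from both points. It is therefore a common $\delta$-rounding. ∎

The same compactness argument shows that a close uniform approximation of $g_a$ does not enlarge the codebook and raises the distortion arbitrarily little. The codes constructed below can therefore be realized by multilayer perceptrons, up to arbitrarily small extra distortion.

## III. Circular Sources

Throughout this section, $\mathcal M$ is $(d,\rho)$-circular and $F$ is as in Lemma 3.

We arrange $p$ inputs in a cycle and try to give neighboring inputs nearby latents. Holding a latent constant around the cycle takes $p-1$ equations. But a latent with $Q$ levels cannot take $Q$ large steps in one direction, and this saves a fraction $1/Q$ of the equations. The remaining freedom is used to make neighboring inputs disagree.

### A. Loops of Inputs

We use one result from topology.

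**Dold's theorem** ([6]; [7, Theorem 6.2.6]). *Let $G$ be a nontrivial finite group. There is no continuous equivariant map from an $r$-connected $G$-space to a free paracompact $G$-space of dimension at most $r$.*

Let $p$ be an odd prime, and let $G=\mathbb Z/p\mathbb Z$ act on functions on $G$ by shifts. A *loop* is a function $\gamma:G\to F(\mathcal M^n)$. It is *slow* if $|\gamma(t+1)-\gamma(t)|_\infty<1$ for all $t$.

**Definition 4.** Let $V$ be an orthogonal representation of $G$ with no nonzero fixed vector. A *test of dimension $e$* is a continuous equivariant map $\tau$ from loops to $V$ such that:

- its image lies in a finite union of invariant subspaces, each of real dimension at most $e$;
- every loop with $\tau(\gamma)=0$ is slow.

**Lemma 5.** If there is a test of dimension $e$, then $e\ge dn(p-1)-dsp$.

*Proof.* Suppose not. Let $W$ be the space of functions $G\to(\mathbb R^d)^n$ that sum to zero, so that $\dim W=dn(p-1)$. Consider the invariant convex polytope
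$$P=\{\eta\in W:\ |\eta(t)|_\infty\le1\text{ for all }t\}.$$
Let $X$ be the union of its faces of dimension at most $e$. As the $e$-skeleton of a contractible complex, $X$ is nonempty and $(e-1)$-connected.

Each $\eta\in W$ determines a unique $\xi\in W$ with $\xi(t+1)-\xi(t)=\eta(t)$. Put
$$x(t)=\big(\iota(\xi_1(t)),\dots,\iota(\xi_n(t))\big),\qquad\gamma_\eta(t)=F(x(t)).$$
The map $\eta\mapsto\tau(\gamma_\eta)$ is continuous and equivariant, and we claim that it has a zero on $X$. This is immediate if $e=0$. If $e\ge1$ and there is no zero, normalizing gives an equivariant map from $X$ to a finite union of spheres of dimension at most $e-1$. The action on this union is free because $p$ is prime, contrary to Dold's theorem.

Thus $\gamma_\eta$ is slow for some $\eta\in X$. At least $\dim W-e>dsp$ of the constraints defining $P$ are tight at $\eta$. Hence for some $t$, more than $ds$ entries of $\eta(t)$ equal $\pm1$. More than $s$ features then have $|\eta_j(t)|_\infty=1$, and $x(t)$ and $x(t+1)$ disagree in all of them. This contradicts Lemma 3(b). ∎

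### B. A Kraft Inequality

Write $M=k-d(n-s)$.

**Theorem 6.** Every transform code for $n$ features from a $(d,\rho)$-circular set satisfies
$$\sum_{i=1}^k\frac1{Q_i}\le M.$$
In particular, $M\ge1$ and $\sum_i\log Q_i\ge k\log(k/M)$.

*Proof.* Take an odd prime $p>\max_iQ_i$. For $0\le b<p/2$, let $\mathcal T_b$ be the space of real trigonometric polynomials on $G$ of degree at most $b$. It has dimension $2b+1$ and contains the constants. Let $b_i$ be the largest integer with $2b_iQ_i<p$.

Choose $\theta<1$ with $\theta Q_i>Q_i-1$ for all $i$. For a loop $\gamma$, put
$$\zeta_i(t)=S\big(\gamma_i(t+1)-\gamma_i(t)\big),\qquad S(u)=\operatorname{sign}(u)\,(|u|-\theta)_+.$$
Let $\tau_i(\gamma)$ be the orthogonal projection of $\zeta_i$ onto $\mathcal T_{b_i}^\perp$. This representation has dimension $p-1-2b_i$ and no nonzero fixed vector.

Suppose that $\tau_i(\gamma)=0$ but $\zeta_i\ne0$. Then $\zeta_i$ extends to a nonzero trigonometric polynomial on $\mathbb R/p\mathbb Z$ with at most $2b_i$ zeros. Each zero lies in at most $Q_i$ of the $p$ closed arcs $[t,t+Q_i-1]$, $t\in G$. Since $2b_iQ_i<p$, some arc contains no zero. So $\gamma_i$ takes $Q_i$ consecutive steps in one direction, each longer than $\theta$. It moves by more than $Q_i-1$, which contradicts Lemma 3(a).

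Thus if $\tau=(\tau_1,\dots,\tau_k)$ vanishes, all steps are at most $\theta$ and the loop is slow. Lemma 5 gives
$$\sum_i(p-1-2b_i)\ge dn(p-1)-dsp.$$
Divide by $p$ and let $p\to\infty$. Since $2b_i/p\to1/Q_i$, we obtain $\sum_i(1-1/Q_i)\ge d(n-s)$, which is the first claim. The others follow because $M$ is an integer and by the inequality of arithmetic and geometric means. ∎

For circles, Theorem 6 and (2) give (1).

### C. Arbitrary Entropy Models

A codebook may occupy a very small part of its bounding box, so Theorem 6 does not bound the joint rate. A randomized test does.

**Theorem 7.** There is an absolute constant $C$ with the following property. For every transform code for $n$ features from a $(d,\rho)$-circular set with $k\ge dn$, and every $q$ with $4\le q\le k/M$,
$$\log|\mathcal C|\ge k\,(\log q-C\log\log q).$$

*Proof.* By enlarging $C$, we may assume that $q$ exceeds a large absolute constant. Put $L=\lceil\log q\rceil$. Since $M\ge1$, we have $k\ge q\ge L^2$. Choose a prime $p\in[q/(2L),\,q/L]$, and set
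$$a=\frac p{7L^2},\qquad\varepsilon=\frac{38L^{3/2}}a\le\frac{532L^{9/2}}q.$$
For large $q$ we have $p>2L+1$ and $\varepsilon<1$.

*Blocks.* Form $J=\lfloor k/L\rfloor$ disjoint groups of $L$ latents. If latent $i$ is in a group, write
$$\gamma_i(t)=c_i+\sum_{\omega=1}^L\operatorname{Re}\big(z_{i,\omega}\exp(2\pi\sqrt{-1}\,\omega t/p)\big)+r_i(t),\qquad r_i\in\mathcal T_L^\perp.$$
For the other latents, write $\gamma_i=c_i+r_i$ with $r_i\in\mathcal T_0^\perp$.

A *block* $\beta$ is a group together with a frequency $\omega$. There are $B=JL$ blocks. The coefficients in a block form a vector $z_\beta\in\mathbb C^L$, on which the shift acts by a nontrivial $p$th root of unity. The residual $r=(r_i)$ lies in a representation of dimension $k(p-1)-2LB$ with no nonzero fixed vector. Call a loop *tame* if $|r|_\infty\le1$.

*Counting tame loops.* Choose $2L+1$ sample times that maximize the absolute determinant of the evaluations of a basis of $\mathcal T_L$. By Cramer's rule, the maximum of $|f|$ on $G$, for $f\in\mathcal T_L$, is at most $2L+1$ times its maximum at the sample times.

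Label each tame loop by roundings of its values at these times. By Lemma 3(a), there are at most $|\mathcal C|^{2L+1}$ labels. If two tame loops share a label, then in each grouped latent their components in $\mathcal T_L$ differ by at most 3 at the sample times. Their coefficients $z_{i,\omega}$ therefore differ by at most $6(2L+1)\le18L$, and their vectors $z_\beta$ differ by at most $18L^{3/2}$ in Euclidean norm. Fix one representative loop for each label.

*Random lines.* For each block, independently choose a uniformly random complex line through the origin of $\mathbb C^L$. Let $\Pi_\beta$ be the projection onto its orthogonal complement. For fixed $z\ne0$, the ratio $|\Pi_\beta z|^2/|z|^2$ has the $\mathrm{Beta}(L-1,1)$ distribution, so
$$\Pr\big(|\Pi_\beta z|\le\varepsilon|z|\big)=\varepsilon^{2(L-1)}.$$

Call a block of a tame loop *exceptional* if $|z_\beta|>a$ and $|\Pi_\beta z_\beta|<1$. The corresponding vector $z^*_\beta$ of the representative then satisfies
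$$|z_\beta^*|\ge a/2,\qquad|\Pi_\beta z_\beta^*|\le19L^{3/2}\le\varepsilon|z_\beta^*|.$$
The probability that some tame loop has at least $B-J$ exceptional blocks is therefore at most
$$|\mathcal C|^{2L+1}\,2^B\,\varepsilon^{2(L-1)(B-J)}. \tag{3}$$

*The test.* Suppose that (3) is less than 1, and fix lines for which every tame loop has fewer than $B-J$ exceptional blocks. Put $w_\beta=(1-|r|_\infty)_+(|z_\beta|-a)_+$ and
$$\tau(\gamma)=\Big(r,\ \ \big(w_\beta\Pi_\beta z_\beta\big)_\beta,\ \ \big(w_\beta(1-|\Pi_\beta z_\beta|)_+(z_\beta-\Pi_\beta z_\beta)\big)_\beta\Big).$$
This map is continuous and equivariant. Each entry of its third component lies in a fixed complex line, and vanishes unless the loop is tame and the block is exceptional. The image thus lies in a finite union of invariant subspaces of dimension at most
$$k(p-1)-2LB+2(L-1)B+2(B-J)=k(p-1)-2J.$$

If $\tau(\gamma)=0$, then $r=0$. A block with $|z_\beta|>a$ would have $w_\beta>0$, forcing first $\Pi_\beta z_\beta=0$ and then $z_\beta=0$. So all blocks have $|z_\beta|\le a$, and every step is at most $\sum_{\omega\le L}2\pi\omega a/p<1$. Hence $\tau$ is a test. Lemma 5 and $k\ge dn$ give
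$$2J\le(k-dn)(p-1)+dsp\le Mp\le k/L.$$
This contradicts $J=\lfloor k/L\rfloor\ge1$.

It follows that (3) is at least 1. Using $B\le k$ and $B-J\ge k(1-1/L)^2$, we obtain
$$\frac{\log|\mathcal C|}k\ \ge\ \Big(1-\frac4L\Big)\log\frac1\varepsilon-1\ \ge\ \log q-\frac92\log L-15.\qquad∎$$

## IV. The Torus

### A. Forest Codes

Our codes use a maximum-norm version of Gromov's iterated embedding of a torus as a hypersurface [8], [9]. We describe them for the unit sphere $S^d\subset\mathbb R^{d+1}$. The circle is the case $d=1$.

Take a rooted forest in which every internal node has $d+1$ children. Assign a feature to each internal node and a latent to each leaf. Given positive numbers $r_0,r_1,\dots$, define
$$A_0=0,\qquad A_{j+1}=2A_j+r_j.$$

The analysis transform gives each root the value 0 and works downward. An internal node at depth $j$, with value $c\in[0,2A_j]$ and feature $x\in S^d$, forms
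$$u=(c+r_j)\,x/|x|_\infty.$$
It gives its $l$th child the value $u_l+A_{j+1}\in[0,2A_{j+1}]$. The latents are the values at the leaves, and they depend continuously on the input.

The decoder starts from the rounded leaves and works upward. From the estimates $\hat c_l$ at the children of a node, it computes
$$\hat u_l=\hat c_l-A_{j+1},\qquad\hat c=|\hat u|_\infty-r_j.$$
By induction, $|\hat u-u|_\infty\le1/2$ and $|\hat c-c|\le1/2$ at every internal node.

Put $\sigma_j^2=(d+1)/(4r_j^2)$. Since $\|u\|\ge r_j$, the angle between $\hat u$ and $x$ is at most $\arcsin\sigma_j$ whenever $\sigma_j<1$. The reconstruction $\hat x=\sqrt{1-\sigma_j^2}\;\hat u/\|\hat u\|$ then satisfies
$$\|x-\hat x\|^2\le\sigma_j^2. \tag{4}$$

We also need the usual construction of prefix codes.

**Lemma 8.** Let $T\le k$ be a positive integer, and let $\ell_1,\dots,\ell_k$ be nonnegative integers with $\sum_i2^{-\ell_i}\le T$. There is a binary forest with $T$ trees, $k-T$ internal nodes and $k$ leaves, in which leaf $i$ has depth at most $\ell_i$.

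*Proof.* While the sum is less than $T$, the largest $\ell_i$ is positive, and we decrease it by one. The sum grows by $2^{-\max_i\ell_i}$. Both the sum and $T$ are multiples of this number, so the sum never passes $T$. Once equality holds, the number of nodes at the greatest positive depth is even. Pair them under new parents and repeat. ∎

### B. The Optimal Tradeoff

Without continuity, one can divide each circle into $\lceil\pi/\sqrt D\rceil$ equal arcs. This guarantees distortion $D<1$ with at most $\frac12\log(1/D)+2.1$ bits per circle. It is optimal up to an additive constant, by the rate-distortion lower bound for the uniform source [10].

**Theorem 9.** Let $0<D<1$. Consider transform codes for $n$ unit circles with at most $n$ latents and distortion at most $D$.

1. If $n<1/D$, there is no such code.
2. Every such code has $R\ge\log(1/D)$. If $D\le1/4$, it also has $R_{\rm joint}\ge\log(1/D)-C\log\log(1/D)$.
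3. If $n\ge2/D$, there is such a code with $R\le\log(1/D)+7$.

*Proof.* Adding latents that are identically zero changes neither rate, so we may take $k=n$. Then $M=s\le nD$ by (2). Parts 1 and 2 follow from Theorem 6, and from Theorem 7 with $q=1/D$.

For part 3, put $T=\lfloor nD/2\rfloor\ge nD/4$ and $h=\lceil\log(n/T)\rceil$, so that $2\le2^h\le8/D$. Lemma 8 gives a binary forest with $T$ trees, $n$ leaves and depth at most $h$. Encode $n-T$ circles with it, using $r_j=2\cdot2^{2j/3}$. Reconstruct the other $T$ circles as the origin, with squared error 1 each.

We have $\sum_{j\ge0}2^{-j/3}<4.85$. By (4), the total squared error in one tree is at most
$$\sum_j2^j\sigma_j^2=\frac18\sum_j2^{-j/3}<1.$$
The distortion is thus at most $2T/n\le D$. Also $A_h=2^h\sum_{j<h}2^{-j/3}<4.85\cdot2^h$, so
$$Q_i\le2A_h+\tfrac32\le11\cdot2^h\le88/D.\qquad∎$$

## V. The Klein Bottle and the Sphere

Any Klein bottle embedded in $\mathcal H$, such as the model for image patches in [4], is $(2,\rho)$-circular for some $\rho>0$. To see this, take for $\iota$ the standard covering by the plane, scaled so that points at distance 1 have different images. Periodicity and compactness then give $\rho$.

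With $2n$ latents for $n$ such features, Theorem 6 and (2) give $R\ge2\log(\rho^2/D)$. Theorem 7 gives the same leading term for $R_{\rm joint}$. For a smooth embedding, an unconstrained quantizer needs only $\log(1/D)+O(1)$ bits per feature. So the rate again at least doubles as $D\to0$.

No closed $d$-manifold embeds in $\mathbb R^d$, but this fact alone does not cause the doubling.

**Theorem 10.** Let $d\ge4$, $0<D<1$ and $n\ge2/D$. There is a transform code for $n$ copies of $S^d$ with at most $dn$ latents, distortion at most $D$, and
$$R\le\frac d2\log\frac1D+C_d,$$
where $C_d$ depends only on $d$.

*Proof.* Reconstruct $T=\lfloor nD/2\rfloor$ features as the origin. Distribute the others as evenly as possible among $T$ trees with branching number $d+1$, filling each level by level. The forest has $d(n-T)+T\le dn$ leaves, and its depth $h$ satisfies $(d+1)^h=O_d(1/D)$.

Take $r_j=K(d+1)^{j/2}(1.1)^{h-j}$. For a large enough constant $K=K(d)$, we have
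$$\sum_{j<h}(d+1)^j\sigma_j^2=\frac{d+1}{4K^2}\sum_{j<h}(1.1)^{-2(h-j)}<1.$$
By (4), each tree contributes squared error less than 1, so the distortion is at most $2T/n\le D$. Since $2.2<\sqrt{d+1}$,
$$A_h\le K(d+1)^{h/2}\sum_{j<h}\Big(\frac{2.2}{\sqrt{d+1}}\Big)^{h-j}=O_d(D^{-1/2}).$$
Every latent therefore takes $O_d(D^{-1/2})$ values. ∎

This is the unconstrained rate up to an additive constant.

## VI. Enlarging the Latent Space

We return to $n$ circles, now with $k=n+m$ latents, where $m\ge0$. Theorem 6 gives
$$R\ge\log\frac1{D+m/n}.$$
For fixed $D$ and large $n$, the doubling therefore survives any $o(n)$ extra latents. A code with $R\le\frac12\log(1/D)+c$ needs
$$m\ge\big(2^{-c}\sqrt D-D\big)\,n. \tag{5}$$
With $m=n$, one can use the device of [3] on every circle, with one coarse latent for the hemisphere and one fine latent for the position within it. This restores the rate $\frac12\log(1/D)+O(1)$.

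Under a coarse peak-error guarantee the tradeoff is exact.

**Theorem 11.** Let $1/2\le\Delta<1$, and let $\ell_1,\dots,\ell_k$ be nonnegative integers. There is a transform code for $n$ unit circles with peak distortion at most $\Delta$ and $Q_i\le2^{\ell_i}$ for all $i$ if and only if
$$\sum_{i=1}^k2^{-\ell_i}\le k-n.$$

*Proof.* Since $\Delta<1$ forces $s=0$, necessity follows from Theorem 6.

For sufficiency, take the forest of Lemma 8 with $T=k-n$, and put $r_j=1/2$. Then $2A_j=2^j-1$, so a leaf at depth $j$ has at most $2^j$ rounded values. By induction from the leaves, every $\hat c$ is an integer and every $\hat u$ lies in $(\mathbb Z+\frac12)^2$.

If $\hat u=(\pm\frac12,\pm\frac12)$, then $u$ is a nonzero vector in the same closed quadrant. Otherwise $\|\hat u\|\ge\sqrt{10}/2$, while $\|u-\hat u\|\le1/\sqrt2$. In both cases the angle between $u$ and $\hat u$ is at most $\pi/4$. The reconstruction $\hat u/(\sqrt2\,\|\hat u\|)$ thus has squared error at most $1/2$. ∎

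For this guarantee and $m\ge1$, the least total rate $nR$ lies between $k\log(k/m)$ and $k\lceil\log(k/m)\rceil$. Two bits per circle suffice with $n$ extra latents, whereas one extra latent requires about $\log n$ bits per circle.

## VII. Discussion

Circular topology imposes a worst-case rate penalty that does not fade when many features are compressed together, and that no change of network or entropy model removes at a given latent dimension. The results concern deterministic codes that must work on every input. They do not bound the average performance on the uniform source studied in [3].

Three questions remain open. We do not know whether the $\log\log$ term in Theorem 7 is needed, whether (5) has the right order, or whether $S^2$ and $S^3$ incur an unbounded penalty.

Topological limits on autoencoders were studied by Batson et al. [11] and by Kvalheim and Sontag [12]. For $n$ circles and $n$ latents, the bound in [12] forces total squared error at least 1 on some input. This gives $D\ge1/n$, which vanishes as $n$ grows and does not involve the rate. Other reported shortfalls of ANN-based compressors concern the learning of discontinuous maps [13], the shape of quantization cells [14], and saturation at high rates [15].

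The closest geometric results known to us are Gromov's bounds on the width of toric bands and on the curvature of immersed tori [8], [9], which use scalar curvature. They concern neighborhoods that map back onto the torus. A mean-squared guarantee provides no such map, since different circles may be lost on different inputs.

Several ideas in our proofs have earlier sources. Sums of reciprocals govern the symplectic capacities in [16], [17], and cyclic groups act on discretized loops in [18]. These works suggested our approach. The $\mathbb Z/p$-index of spaces of periodic sequences is studied in [19]. Counting zeros and counting saturated coordinates are classical tools in the theory of $n$-widths [20].
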